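# The Optimal Number of Factors in Latent Classification Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear latent classification model describes $K$ Gaussian classes in $n$ dimensions by latent variables that are independent within each class and are mapped to the attributes by one common matrix. Langseth and Nielsen showed that $nK$ latent variables always suffice. We show that $\lceil nK/2\rceil$ suffice, with no error when $K$ is even, and up to a factor $\tan(\pi/4+\pi/(4K))$ in the covariance matrices when $K$ is odd. Both quantities are optimal: with one latent variable fewer no finite factor can be guaranteed, and the factor for odd $K$ cannot be lowered. We also show that the exact representation of three classes takes precisely $2n-1$ latent variables in the worst case. The main tool is a sharp result on steering a subspace through a product of matrices.

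**Keywords:** classification, factor analysis, simultaneous diagonalization, principal angles

## 1. Introduction

A generative classifier must describe how the attributes depend on each other within each class. The Naïve Bayes model ignores these dependencies, whereas a general Gaussian model gives each class an unrestricted covariance matrix. The *latent classification models* (LCMs) of Langseth and Nielsen (2005) lie between the two. They apply the Naïve Bayes assumption to $q$ latent variables, and obtain the attributes through a linear map shared by all classes.

The expressive power of the model is governed by $q$. Langseth and Nielsen (2005, Proposition 4) prove that $q=nK$ is enough for any $K$ Gaussian classes over $n$ attributes, provided that one covariance matrix is nonsingular. They use this value to limit their model search, and do not determine how far it can be reduced.

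In this paper we show that the threshold is $\lceil nK/2\rceil$. Below it, some Gaussian classes cannot be approximated even crudely. At the threshold we determine the best dimension-free guarantee for every $K$. We also obtain the worst-case size of an exact representation for all even $K$, for $K=3$, and for $n\le3$.

## 2. Gaussian classes with shared factors

Throughout, $n\ge2$ and $K\ge2$. A *target* is a distribution of $(Y,\boldsymbol X)$ in which $Y$ takes each value in $\{1,\dots,K\}$ with positive probability, and $\boldsymbol X\mid\{Y=j\}\sim\mathcal N(\alpha_j,\Sigma_j)$ on $\mathbb R^n$. A linear LCM with $q$ latent variables has

$$\boldsymbol Z\mid\{Y=j\}\sim\mathcal N(\mu_j,\Gamma_j),\qquad \boldsymbol X=L\boldsymbol Z+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\Theta).$$

Here $\boldsymbol\epsilon$ is independent of $(Y,\boldsymbol Z)$, the matrix $L$ has columns $\ell_1,\dots,\ell_q$, and $\Gamma_j=\operatorname{diag}(\gamma_{j1},\dots,\gamma_{jq})$ and $\Theta$ are nonnegative diagonal matrices.¹ The covariance matrix of class $j$ is

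$$\hat\Sigma_j=\sum_{i=1}^q\gamma_{ji}\,\ell_i\ell_i^{\mathrm T}+\Theta .$$

For $\rho\ge1$, we call these matrices a *$(q,\rho)$-fit* of $(\Sigma_1,\dots,\Sigma_K)$ if

$$\rho^{-1}\Sigma_j\preceq\hat\Sigma_j\preceq\rho\,\Sigma_j\qquad(j=1,\dots,K)$$

in the positive semidefinite order. The fit is *noise-free* if $\Theta=0$. When a noise-free $(q,1)$-fit exists, we say that the $\Sigma_j$ are *generated by $q$ vectors*.

An LCM *represents the target with distortion $\rho$* if it gives a $(q,\rho)$-fit and has the correct class probabilities and means. Distortion 1 is exact representation.

*Example 1.* Let $A,B\succeq0$ have their ranges in a common subspace of dimension $r$. Write $A+B=FF^{\mathrm T}$, where $F$ has at most $r$ columns and these are independent. Then $A=FCF^{\mathrm T}$ and $B=F(I-C)F^{\mathrm T}$ with $0\preceq C\preceq I$. Diagonalizing $C$ orthogonally shows that $A$ and $B$ are generated by $r$ vectors.

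This is the classical simultaneous diagonalization of two forms (see Horn & Johnson, 2013). Applied to the classes in pairs, it lowers $nK$ to $n\lceil K/2\rceil$. We regard that bound as folklore, and know of no better one.

Most related work allows weights $\gamma_{ji}$ of either sign. In that setting $n(n+1)/2$ vectors suffice for every $K$ (see Rocci & ten Berge, 1994). Degani, Schiff, and Tannor (2005) study such decompositions as commuting extensions. Their parameter count suggests about $nK/2$ vectors when $n$ is much larger than $K$. Their rigorous lower bound uses the rank of a commutator, as in Strassen (1983), and never exceeds $3n/2$. Wang and Jiang (2021) give an obstruction of the same size for triples of quadratic forms.

The closest result concerns flags of subspaces. Glaudo, Kravitz, and Lowen (2025) determine how many vectors are needed to generate $K$ complete flags in $\mathbb R^n$. The worst case is $nK/2$ for even $K$ and $n(K-1)/2+\lfloor2n/3\rfloor$ for odd $K$, while transverse flags need $\lceil nK/2\rceil$. Our lower bound $\lceil nK/2\rceil$ adapts their count for transverse flags (their Proposition 3.2). For odd $K$ the two problems have different answers, and different methods are needed.

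## 3. The size of latent classification models

### 3.1. The linear model

Define

$$q^*=\left\lceil\frac{nK}{2}\right\rceil,\qquad 
\rho_K=\begin{cases}1&\text{if $K$ is even},\\[1mm] \tan\left(\dfrac\pi4+\dfrac\pi{4K}\right)&\text{if $K$ is odd}.\end{cases}$$

Thus $\rho_3=\sqrt3$, and $\rho_K=1+\pi/(2K)+O(K^{-2})$ for odd $K$. Our main result is the following. All proofs are in the appendices.

**Proposition 2.**

*(i) Every target is represented with distortion $\rho_K$ by a linear LCM with $q^*$ latent variables.*

*(ii) For every finite $\rho\ge1$, there is a nonempty open set of positive definite tuples $(\Sigma_1,\dots,\Sigma_K)$ that have no $(q^*-1,\rho)$-fit.*

*(iii) Let $K$ be odd, let $n\ge6$ be even, and let $1\le\rho<\rho_K$. There is a nonempty open set of positive definite tuples that have no $(q^*,\rho)$-fit.*

The failure below $q^*$ is also visible in total variation.

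**Corollary 3.** *For every $\delta\in(0,1)$ there is a target with positive definite covariances such that every linear LCM with $q<q^*$ has, for some class, a conditional distribution at total variation distance greater than $1-\delta$ from the true one.*

By Proposition 2(iii), exactness may require more than $q^*$ latent variables when $K$ is odd. The next result bounds the number required.

**Proposition 4.** *If $K$ is odd, every target is represented exactly by a linear LCM with $n(K+1)/2-1$ latent variables. If $K=3$ or $n\le3$, this number is necessary on a nonempty open set of positive definite tuples.*

Three classes can therefore always be represented with distortion $\sqrt3$ by $\lceil3n/2\rceil$ latent variables, although exactness may take $2n-1$.

*Example 5.* The table gives the bounds for the dimensions of four datasets used by Langseth and Nielsen (2005).

| Dataset | $n$ | $K$ | $nK$ | $q^*$ | $\rho_K$ | Sufficient for exactness |
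|---|---|---|---|---|---|---|
| sonar | 60 | 2 | 120 | 60 | 1 | 60 (optimal) |
| wine | 13 | 3 | 39 | 20 | 1.732 | 25 (optimal) |
| vehicle | 18 | 4 | 72 | 36 | 1 | 36 (optimal) |
| glass | 9 | 7 | 63 | 32 | 1.254 | 35 |

### 3.2. The non-linear model

A non-linear LCM adds a mixture variable $M$ with $c$ states, independent of $\boldsymbol Z$ given $Y$. Each state has its own loading matrix, offset and diagonal noise covariance. The results above determine how mixture components can be traded for latent variables.

**Proposition 6.** *Let $k=\lceil K/c\rceil\ge2$. Some target with positive definite covariances is not represented exactly by any non-linear LCM with $c$ components and $q<\lceil nk/2\rceil$. If $k$ is even, then $c$ components and $q=nk/2$ represent every target exactly.*

## 4. Constructing the model

For even $K$, Example 1 gives the required fit. For odd $K$, pairing leaves one class over. We instead arrange the classes in a cycle, and let each share about half of its factors with each neighbour.

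### 4.1. Sharing factors around a cycle

Such an arrangement exists when an alternating product of the covariance matrices maps a large subspace into its orthogonal complement.

**Lemma 7.** *Let $K$ be odd and let $A_1,\dots,A_K$ be positive definite. Suppose that a subspace $N$ of dimension $m$ satisfies*

$$A_KA_{K-1}^{-1}A_{K-2}\cdots A_2^{-1}A_1N\ \perp\ N .$$

*Then $A_1,\dots,A_K$ are generated by $n(K+1)/2-m$ vectors.*

For $m=\lfloor n/2\rfloor$ this number is $q^*$. It remains to create such a subspace by perturbing each $\Sigma_j$ by a factor of at most $\rho_K$.

### 4.2. Closing the cycle

Fix $1\le m<n$, and let $\mathcal G$ be the set of $m$-dimensional subspaces of $\mathbb R^n$. Let $d(V,W)\in[0,\pi/2]$ be the largest principal angle between $V$ and $W$. For $\mathcal S\subseteq\mathcal G$ put

$$\mathcal R_\theta\,\mathcal S=\{W\in\mathcal G: d(V,W)\le\theta\text{ for some }V\in\mathcal S\}.$$

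Invertible matrices also act on subsets of $\mathcal G$. We compose these operations from right to left. An inclusion between operations means that it holds for every $\mathcal S$.

The key fact is that two rotations separated by an arbitrary matrix can be merged with no loss of angle.

**Lemma 8.** *Let $h$ be invertible, and let $\varphi,\psi>0$ satisfy $\varphi+\psi<\pi/2$. There are invertible matrices $f,g$ such that*

$$f\,\mathcal R_{\varphi+\psi}\,g\ \subseteq\ \mathcal R_\varphi\,h\,\mathcal R_\psi .$$

A total angle of $\pi/2$ is then enough to reach every subspace from a well-chosen start, whatever matrices intervene.

**Lemma 9.** *Let $h_0,\dots,h_K$ be invertible and let $\theta=\pi/(2K)$. There is an $N\in\mathcal G$ such that*

$$h_K\,\mathcal R_\theta\,h_{K-1}\cdots h_1\,\mathcal R_\theta\,h_0\,\{N\}=\mathcal G .$$

Perturbing the factors of a matrix product by rotations is a familiar device in the theory of Lyapunov exponents (Avila & Bochi, 2002; Bochi & Viana, 2005). Lemma 9 needs no assumption on the matrices, and its angle is optimal when $2m\le n$, as the case $h_j=I$ shows.

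## 5. Conclusion

We have shown that $\lceil nK/2\rceil$ is the least number of latent variables with which linear LCMs approximate all Gaussian targets with bounded distortion. At that number the optimal dimension-free distortion is $\rho_K$.

For exact representation, the worst case is $nK/2$ for even $K$, $2n-1$ for $K=3$, and $\lceil nK/2\rceil$ for $n\le3$. We have not determined it for odd $K\ge5$ with $n\ge4$. There it lies between $\lceil nK/2\rceil$ and $n(K+1)/2-1$, and it exceeds the lower value for all even $n\ge6$.

## Appendix A: Proofs

This appendix uses Lemma 9 and fact (G2), both established independently in Appendix B.

**Lemma 10.** *For fixed $q$ and $\rho$, the set of positive semidefinite tuples that have a $(q,\rho)$-fit is closed. The same holds for noise-free fits.*

**Proof:** We may take all columns $\ell_i$ to be unit vectors, giving weight zero to unused ones. Each $\gamma_{ji}$ and each entry of $\Theta$ is then at most $\rho\operatorname{tr}\Sigma_j$. Along a convergent sequence of tuples, a subsequence of the fits therefore converges to a fit of the limit. □

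Hence it suffices to construct fits for positive definite tuples. Moreover, one semidefinite tuple with no fit yields a nonempty open set of positive definite tuples with no fit.

**Proof of Lemma 7:** Suppose that $U,U'$ are orthogonal complements for the inner product given by $A^{-1}$. Let $\Pi$ be the orthogonal projection onto $A^{-1/2}U$. Then

$$A=A^{1/2}\Pi A^{1/2}+A^{1/2}(I-\Pi)A^{1/2}$$

splits $A$ into positive semidefinite matrices with ranges $U$ and $U'$. This applies to $U=AT$ and $U'=T^\perp$, for any subspace $T$.

Put $T_0=N$. Let $T_j=A_jT_{j-1}$ for odd $j$, and $T_j=A_j^{-1}T_{j-1}$ for even $j$. Let $U_j=T_j$ for odd $j$, and $U_j=T_j^\perp$ for even $j$.

For each $j\ge1$, the pair $\{U_{j-1},U_j\}$ has the form $\{A_jT,T^\perp\}$, with $T=T_{j-1}$ for odd $j$ and $T=T_j$ for even $j$. Thus $A_j=B_j+C_j$, where $B_j,C_j\succeq0$ have ranges $U_{j-1}$ and $U_j$. The hypothesis says that $U_K\subseteq U_0$.

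Apply Example 1 to $(C_j,B_{j+1})$ in $U_j$ for $1\le j<K$, and to $(C_K,B_1)$ in $U_0$. The number of vectors used is

$$\sum_{j=0}^{K-1}\dim U_j=\frac{K+1}2(n-m)+\frac{K-1}2\,m=\frac{n(K+1)}2-m.\qquad\square$$

**Proof of Proposition 2(i):** We first construct a noise-free $(q^*,\rho_K)$-fit. For even $K$, apply Example 1 to pairs of classes.

Let $K$ be odd. By Lemma 10 we may assume that all $\Sigma_j$ are positive definite. Put $S_j=\Sigma_j^{1/2}$ for odd $j$ and $S_j=\Sigma_j^{-1/2}$ for even $j$. Apply Lemma 9 with $m=\lfloor n/2\rfloor$ and

$$h_0=S_1,\qquad h_j=S_{j+1}S_j\quad(1\le j<K),\qquad h_K=S_K .$$

Let $N$ be the subspace obtained. Since $2m\le n$, there is an $N'\in\mathcal G$ orthogonal to $N$, and by the lemma it can be reached from $N$. By (G2), each of the $K$ moves of angle at most $\pi/(2K)$ is performed by a symmetric matrix $D_j$ with $\rho_K^{-1}I\preceq D_j\preceq\rho_KI$. Therefore

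$$(S_KD_KS_K)\cdots(S_1D_1S_1)\,N=N' .$$

Define $A_j=\Sigma_j^{1/2}D_j\Sigma_j^{1/2}$ for odd $j$ and $A_j=\Sigma_j^{1/2}D_j^{-1}\Sigma_j^{1/2}$ for even $j$. Then $\rho_K^{-1}\Sigma_j\preceq A_j\preceq\rho_K\Sigma_j$, and by Lemma 7 the $A_j$ are generated by $q^*$ vectors.

To fit the means as well, let $R$ be the range of $\sum_j\Sigma_j$, and let $r=\dim R$. Carry out the construction inside $R$, which is trivial if $r\le1$. It gives at most $\lceil rK/2\rceil$ columns. They span $R$, because $\hat\Sigma_j$ and $\Sigma_j$ have the same range.

Add $n-r$ columns of weight zero so that $L$ has rank $n$. The total is at most $\lceil rK/2\rceil+n-r\le q^*$. Finally, solve $L\mu_j=\alpha_j$ and give $Y$ its target distribution. □

For the lower bounds, call a family of subspaces $P_j\subseteq R_j\subseteq\mathbb R^n$, $j=1,\dots,K$, *separated* if:

- $\dim P_j+\dim R_j=n$ for all $j$;
- $P_j\cap R_k=\{0\}$ for $j\ne k$;
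- no nonzero vector lies in three of the $R_j$;
- no $R_j$ contains a standard basis vector.

Separated families exist for every $n\ge2$. Identify $\mathbb R^n$ with the polynomials in $t$ of degree less than $n$, using the monomial basis, and put $m=\lfloor n/2\rfloor$. Let $R_j$ consist of the multiples of $(t-j)^m$, and $P_j$ of the multiples of $(t-j)^{n-m}$. Their dimensions are $n-m$ and $m$. The second and third conditions follow by counting roots, since $3m\ge n$. The last holds because no monomial vanishes at $j$. We call this the *polynomial family*.

Given a separated family, let $E_j=R_j\cap P_j^\perp$ and

$$\Sigma_j(\varepsilon)=\Pi_{P_j}+\varepsilon\,\Pi_{E_j},$$

where $\Pi_V$ is the orthogonal projection onto $V$. In a fit, class $j$ *uses* column $i$ if $\ell_i\ne0$ and $\gamma_{ji}>0$. A column is *private* if exactly one class uses it, and *shared* if several do.

**Lemma 11.** *Fix a separated family and $\rho\ge1$. For all sufficiently small $\varepsilon>0$, every $(q,\rho)$-fit of $(\Sigma_j(\varepsilon))_j$ is noise-free and has $q\ge nK/2$. If $q=nK/2$, the columns used by class $j$ form a basis of $R_j$, and exactly $\dim E_j$ of them are shared.*

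**Proof:** The range of $\hat\Sigma_j$ is $R_j$. It contains the range of $\Theta$, which is spanned by standard basis vectors, so $\Theta=0$. The columns used by class $j$ therefore span $R_j$. In particular, each shared column is used by exactly two classes. If class $j$ uses $p_j$ private and $s_j$ shared columns, then

$$p_j+s_j\ge\dim R_j.\tag{1}$$

Choose $\kappa>0$ such that $\operatorname{dist}(v,P_j)^2\ge\kappa\|v\|^2$ whenever $v\in R_k$ and $k\ne j$. Let $Q_j$ be the sum of $\gamma_{ji}\ell_i\ell_i^{\mathrm T}$ over the shared columns used by $j$. Then

$$\kappa\operatorname{tr}Q_j\le\operatorname{tr}\big((I-\Pi_{P_j})\hat\Sigma_j\big)\le\rho n\varepsilon .$$

If $p_j<\dim P_j$, some unit vector $x\in P_j$ is orthogonal to all private columns of class $j$. This gives

$$\rho^{-1}\le x^{\mathrm T}\hat\Sigma_jx=x^{\mathrm T}Q_jx\le\rho n\varepsilon/\kappa .$$

For $\varepsilon<\kappa/(n\rho^2)$ we must therefore have

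$$p_j\ge\dim P_j.\tag{2}$$

Adding (1) and (2) gives $2p_j+s_j\ge n$, so $q\ge\sum_j(p_j+s_j/2)\ge nK/2$. If $q=nK/2$, then (1) and (2) are equalities for every $j$, which proves the last statement. □

**Proof of Proposition 2(ii):** Apply Lemma 11 to the polynomial family, and then Lemma 10. □

**Proof of Proposition 2(iii):** Let $(P_j',R_j')$ be the polynomial family in $\mathbb R^3$, with associated $E_j'$ and $\Sigma_j'(\varepsilon)$. For $j\ne k$, the intersection $R_j'\cap R_k'$ is a line. Let $v_{jk}=v_{kj}$ span it, and note that $v_{jk}\notin P_j'$.

Let $P_j''=R_j''$ be the polynomial family in the even dimension $n-6$, or the zero space if $n=6$. Then

$$P_j=(P_j'\otimes\mathbb R^2)\oplus P_j'',\qquad R_j=(R_j'\otimes\mathbb R^2)\oplus R_j''$$

is a separated family in $\mathbb R^n$. It has $\dim E_j=2$ and $R_j\cap R_k=v_{jk}\otimes\mathbb R^2$.

Suppose that $\Sigma_j=\Sigma_j(\varepsilon)$ has an $(nK/2,\rho)$-fit, with $\varepsilon$ small. By Lemma 11, class $j$ uses exactly two shared columns,

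$$u=v_{jk}\otimes w,\qquad u'=v_{jl}\otimes w',$$

where possibly $k=l$. The columns used by class $j$ form a basis of $R_j$, so they are orthogonal in the inner product on $R_j$ given by the pseudoinverse $\hat\Sigma_j^+$.

Let $\chi$ be the cosine between $u$ and $u'$ in the inner product given by $\Sigma_j^+$, and rescale both vectors to unit length in it. The vectors $u+u'$ and $u-u'$ have equal length for $\hat\Sigma_j^+$, and $\rho^{-1}\Sigma_j^+\preceq\hat\Sigma_j^+\preceq\rho\Sigma_j^+$. Hence $1+|\chi|\le\rho^2(1-|\chi|)$, which is Wielandt's inequality. It follows that

$$|\chi|\le\frac{\rho^2-1}{\rho^2+1}<\frac{\rho_K^2-1}{\rho_K^2+1}=\sin\frac\pi{2K}.$$

By the tensor structure, $\chi$ is the Euclidean cosine between $w$ and $w'$, multiplied by the cosine between $v_{jk}$ and $v_{jl}$ for $\Sigma_j'(\varepsilon)^+$. As $\varepsilon\to0$, the matrix $\varepsilon\Sigma_j'(\varepsilon)^+$ tends to the rank-one projection onto $E_j'$, which annihilates no $v_{jk}$. The second cosine therefore tends to $\pm1$, for each of the finitely many triples $j,k,l$. For sufficiently small $\varepsilon$, chosen independently of the fit, we get

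$$|\cos\angle(w,w')|<\sin\frac\pi{2K}.\tag{3}$$

Form the multigraph whose vertices are the classes and whose edges are the shared columns. It has no loops, every degree is 2, and $K$ is odd. It therefore contains a cycle of odd length at most $K$.

Each edge carries the direction of its vector $w$, an angle modulo $\pi$. By (3), consecutive directions differ by $\pi/2+e$ with $|e|<\pi/(2K)$. Around the odd cycle these differences add up, modulo $\pi$, to $\pi/2$ plus an error of absolute value less than $\pi/2$. They must add up to zero modulo $\pi$, a contradiction.² Lemma 10 completes the proof. □

**Proof of Corollary 3:** Take covariances from Proposition 2(ii) with $\rho=4/\delta^4$. Suppose that all the total variation distances are at most $1-\delta$.

Project class $j$ onto any nonzero direction, and let $\sigma$ and $\tau$ be the true and fitted standard deviations. Projection does not increase total variation. Hence $\tau>0$, and the two densities $p,\hat p$ satisfy

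$$\delta\le\int\min(p,\hat p)\le\int\sqrt{p\hat p}\le\left(\frac{2\sigma\tau}{\sigma^2+\tau^2}\right)^{1/2}.$$

Thus $\max(\sigma/\tau,\tau/\sigma)\le2/\delta^2$. The model gives a $(q,4/\delta^4)$-fit, so $q\ge q^*$. □

**Proof of Proposition 4:** For the upper bound on the covariances, we may assume by Lemma 10 that they are positive definite. By Example 1, the matrices $\Sigma_2,\dots,\Sigma_K$ are generated by $n(K-1)/2$ vectors. Choose the largest $t>0$ with $\Sigma_1-t\Sigma_2\succeq0$. This difference is singular, so $n-1$ further vectors generate it. Together the vectors generate $\Sigma_1$ as well. The means are fitted as in the proof of Proposition 2(i).

For $n\in\{2,3\}$ the bound equals $q^*$, and Proposition 2(ii) applies.

Now let $K=3$. The Cauchy matrix $C$ with entries

$$C_{ab}=\frac1{a+b}=\int_0^\infty e^{-as}e^{-bs}\,ds\qquad(1\le a,b\le n)$$

is positive definite. Let $\lambda>0$ be its smallest eigenvalue, and put

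$$\Sigma_1=I,\qquad\Sigma_2=\operatorname{diag}(1,\dots,n),\qquad\Sigma_3=C-\lambda I .$$

Every entry of $\Sigma_2C+C\Sigma_2$ equals 1, so

$$2x^{\mathrm T}\Sigma_2\Sigma_3x=\Big(\sum_ax_a\Big)^2-2\lambda\,x^{\mathrm T}\Sigma_2x .$$

Thus $x^{\mathrm T}\Sigma_2\Sigma_3x$ is negative definite on a hyperplane. This property is preserved if we conjugate the three matrices by one orthogonal matrix. We do so in such a way that the kernel of $\Sigma_3$ contains a vector with no zero entry. In any $(q,1)$-fit, the inequality $\Theta\preceq\Sigma_3$ then forces $\Theta=0$.

Given such a fit, impose one linear equation on $(x,y)\in\mathbb R^{2n}$ for each column:

$$\gamma_{1i}\,\ell_i^{\mathrm T}y=\gamma_{3i}\,\ell_i^{\mathrm T}x\quad\text{if }\gamma_{1i}>0,\qquad\qquad \ell_i^{\mathrm T}x=0\quad\text{if }\gamma_{1i}=0 .$$

The solution space has dimension at least $2n-q$. A solution satisfies the first equation for every $i$. Multiplying it by $\ell_i$ and summing gives $y=\Sigma_3x$. The vectors $x$ that occur therefore form a subspace of dimension at least $2n-q$. On this subspace,

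$$x^{\mathrm T}\Sigma_2\Sigma_3x=\sum_i\gamma_{2i}(\ell_i^{\mathrm T}x)(\ell_i^{\mathrm T}y)=\sum_{i:\gamma_{1i}>0}\frac{\gamma_{2i}\gamma_{3i}}{\gamma_{1i}}(\ell_i^{\mathrm T}x)^2\ge0 .$$

The subspace meets the hyperplane only in zero, so $2n-q\le1$.³ Lemma 10 gives the open set. □

**Proof of Proposition 6:** For the upper bound, divide the classes into $c$ groups of size at most $k$, and let $M$ be the group of $Y$. Apply Proposition 2(i) to each group, repeating a class if necessary to make the size $k$.

For the lower bound, note that any $k$ members of the polynomial family are separated. By Lemmas 11 and 10, applied to the finitely many subfamilies, there is a positive definite tuple in which no $k$ members have a $(\lceil nk/2\rceil-1,1)$-fit.

Suppose that a non-linear LCM represents a target with these covariances. Each class distribution has a density, so its components of positive weight are nonsingular. Finite mixtures of nonsingular Gaussians determine their mixing distributions (Yakowitz & Spragins, 1968). Hence each such component equals the class distribution.

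Choose one such component for each class. Some state of $M$ is chosen by at least $k$ classes. Its loading and noise matrices, with the $\Gamma_j$, give a $(q,1)$-fit for those classes. Therefore $q\ge\lceil nk/2\rceil$. □

## Appendix B: Steering subspaces

The distance $d(V,W)$ is the maximum, over nonzero $v\in V$, of the angle between $v$ and $W$. It makes $\mathcal G$ a compact metric space, is invariant under orthogonal maps, and satisfies

$$\sin d(V,W)=\|(I-\Pi_V)\Pi_W\|.$$

Here $\|\cdot\|$ is the spectral norm, and below $\|\cdot\|_1$ is the trace norm.

Any $V,W\in\mathcal G$ have orthonormal bases $(v_i)$ and $(w_i)$ of principal vectors. The angle $\theta_i$ between $v_i$ and $w_i$ is at most $d(V,W)$, and the spaces $\operatorname{span}(v_i,w_i)$ are mutually orthogonal. This has two consequences.

**(G1)** If $d(V,W)\le\varphi+\psi$, some $U\in\mathcal G$ has $d(V,U)\le\varphi$ and $d(U,W)\le\psi$. To obtain it, turn each $v_i$ towards $w_i$ through the angle $\min(\varphi,\theta_i)$.

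**(G2)** If $d(V,W)\le\theta<\pi/2$ and $\rho=\tan(\pi/4+\theta/2)$, then $W=DV$ for a symmetric $D$ with $\rho^{-1}I\preceq D\preceq\rho I$. Indeed, in each plane with $\theta_i>0$, choose orthonormal coordinates in which $v_i$ and $w_i$ have polar angles $\pi/4-\theta_i/2$ and $\pi/4+\theta_i/2$. Let $D$ act there as $\operatorname{diag}(r_i^{-1},r_i)$ with $r_i=\tan(\pi/4+\theta_i/2)$, and as the identity on the orthogonal complement of these planes.

Let $\Delta_r$ be the set of positive semidefinite $r\times r$ matrices of trace 1. We need a first-variation formula for $d$ and a trace-norm inequality.

**Lemma 12.** *Let $d(V,V')=t\in(0,\pi/2)$, where the principal angle $t$ has multiplicity $r$. Let the columns of the $n\times r$ matrices $x$ and $x_0$ be the corresponding principal vectors of $V'$ and $V$. Define $y$ and $y_0$ by*

$$x_0=x\cos t+y\sin t,\qquad y_0=-x\sin t+y\cos t .$$

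*If $V_\varepsilon=(I+\varepsilon B+O(\varepsilon^2))V$ and $V'_\varepsilon=(I+\varepsilon A+O(\varepsilon^2))V'$, then, as $\varepsilon\downarrow0$,*

$$d(V_\varepsilon,V'_\varepsilon)=t+\varepsilon\max_{\Lambda\in\Delta_r}\operatorname{tr}\big[\Lambda(y_0^{\mathrm T}Bx_0-y^{\mathrm T}Ax)\big]+o(\varepsilon).$$

**Proof:** The matrices $y$ and $y_0$ have orthonormal columns, orthogonal to $V'$ and $V$ respectively. Put $J=(I-\Pi_V)\Pi_{V'}$. Since $Jx=-y_0\sin t$, the largest singular value $\sin t$ of $J$ has right singular vectors $x$ and left singular vectors $-y_0$. The one-sided derivative of the spectral norm at $J$ in a direction $\dot J$ is therefore

$$\max_{\Lambda\in\Delta_r}\operatorname{tr}\big[\Lambda(-y_0)^{\mathrm T}\dot Jx\big]$$

(Watson, 1992). The derivative of $\Pi_{V_\varepsilon}$ at zero is

$$\dot\Pi_V=(I-\Pi_V)B\Pi_V+\Pi_VB^{\mathrm T}(I-\Pi_V),$$

and similarly for $V'$ and $A$. Using $\Pi_Vx=x_0\cos t$ and $(I-\Pi_{V'})y_0=y\cos t$, we get

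$$-y_0^{\mathrm T}\dot Jx=y_0^{\mathrm T}\dot\Pi_Vx-y_0^{\mathrm T}\dot\Pi_{V'}x=\cos t\,\big(y_0^{\mathrm T}Bx_0-y^{\mathrm T}Ax\big).$$

Dividing by $\cos t$ converts the derivative of $\sin d$ into that of $d$. □

**Lemma 13.** *Let $x,y$ be $n\times r$ matrices with orthonormal columns, let $H$ be symmetric, and let $\Lambda\in\Delta_r$. Then*

$$\|e^Hx\Lambda y^{\mathrm T}e^{-H}\|_1\ge1+\operatorname{tr}\big[\Lambda(x^{\mathrm T}Hx-y^{\mathrm T}Hy)\big].$$

**Proof:** The function $F(z)=e^{zH}x\Lambda y^{\mathrm T}e^{-zH}$ is entire. Its trace norm depends only on $\operatorname{Re}z$, because $e^{isH}$ is unitary for real $s$. By Hadamard's three-lines theorem, $s\mapsto\|F(s)\|_1$ is log-convex on $\mathbb R$, and hence convex.

This convex function dominates the differentiable function $\operatorname{tr}(x^{\mathrm T}F(s)y)$, and both equal 1 at $s=0$. The derivative of the latter at zero, namely $\operatorname{tr}[\Lambda(x^{\mathrm T}Hx-y^{\mathrm T}Hy)]$, is therefore a subgradient of the former. Evaluating at $s=1$ gives the claim. □

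**Proof of Lemma 8:** Orthogonal matrices commute with $\mathcal R_\varphi$. By polar decomposition we may therefore assume that $h=e^G$ with $G$ symmetric. Put $\omega=\varphi+\psi$, and for $\psi\le t\le\omega$ define

$$a(t)=\frac{\sin2\psi}{\sin2t},\qquad b(t)=\frac{\sin(2t-2\psi)}{\sin2t}.$$

Then $a(\psi)=1$, $b(\psi)=0$, and

$$a'(t)=-2a(t)\cot2t,\qquad b'(t)=\frac{2a(t)}{\sin2t}.\tag{4}$$

We take $f=e^{a(\omega)G}$ and $g=e^{b(\omega)G}$. Let $U,U'\in\mathcal G$ satisfy $d(gU,f^{-1}U')\le\omega$. We must find $W$ with

$$d(U,e^{-G}W)\le\psi\qquad\text{and}\qquad d(W,U')\le\varphi.\tag{5}$$

Fix $\lambda>1$. Call $t\in[\psi,\omega]$ *feasible* if some $W\in\mathcal G$ satisfies

$$d\big(e^{b(t)G}U,\ e^{-a(t)G}W\big)\le t\qquad\text{and}\qquad d(W,U')\le\lambda(\omega-t).$$

The value $\omega$ is feasible, with $W=U'$. The feasible set is closed, since $\mathcal G$ is compact. We show that if $t>\psi$ is feasible, then so is $t-\varepsilon$ for small $\varepsilon>0$. It follows that $\psi$ is feasible. Letting $\lambda\downarrow1$ and using compactness again then gives (5).

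Let $W$ witness that $t>\psi$ is feasible, and put

$$H=a(t)G,\qquad V=e^{b(t)G}U,\qquad V'=e^{-H}W .$$

If $d(V,V')<t$, the same $W$ works for $t-\varepsilon$ by continuity. Assume therefore that $d(V,V')=t$, and let $x,y,x_0,y_0$ be as in Lemma 12.

For a matrix $C$ with $\|C\|\le1$, to be chosen below, put $W_\varepsilon=e^{\lambda\varepsilon C}W$. Each curve $s\mapsto e^{sC}w$ has angular speed at most 1. Hence $d(W_\varepsilon,W)\le\lambda\varepsilon$, and $W_\varepsilon$ satisfies the second feasibility condition at $t-\varepsilon$.

The first condition concerns the subspaces

$$V_\varepsilon=e^{b(t-\varepsilon)G}U,\qquad V'_\varepsilon=e^{-a(t-\varepsilon)G}W_\varepsilon .$$

By (4), they have the form in Lemma 12 with

$$B=-\frac{2H}{\sin2t},\qquad A=-2H\cot2t+\lambda e^{-H}Ce^H .$$

For symmetric $\Lambda$, expanding $x_0$ and $y_0$ gives

$$\operatorname{tr}[\Lambda y_0^{\mathrm T}Hx_0]=\frac{\sin2t}2\operatorname{tr}\big[\Lambda(y^{\mathrm T}Hy-x^{\mathrm T}Hx)\big]+\cos2t\,\operatorname{tr}[\Lambda y^{\mathrm T}Hx].$$

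The terms in $y^{\mathrm T}Hx$ coming from $A$ and $B$ cancel. The derivative in Lemma 12 is therefore $\max_{\Lambda\in\Delta_r}\Phi(C,\Lambda)$, where

$$\Phi(C,\Lambda)=\operatorname{tr}\big[\Lambda(x^{\mathrm T}Hx-y^{\mathrm T}Hy)\big]-\lambda\operatorname{tr}\big[Ce^Hx\Lambda y^{\mathrm T}e^{-H}\big].$$

Put $\nu(\Lambda)=\|e^Hx\Lambda y^{\mathrm T}e^{-H}\|_1$. This is positive and continuous on the compact set $\Delta_r$. By the duality between the spectral and trace norms, and by Lemma 13,

$$\min_{\|C\|\le1}\Phi(C,\Lambda)\le\nu(\Lambda)-1-\lambda\nu(\Lambda)\le-1-(\lambda-1)\min_{\Delta_r}\nu .$$

The function $\Phi$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $C$ satisfies $\max_\Lambda\Phi(C,\Lambda)<-1$. For this $C$, Lemma 12 gives $d(V_\varepsilon,V'_\varepsilon)\le t-\varepsilon$ for all small $\varepsilon>0$. Thus $t-\varepsilon$ is feasible. □

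**Proof of Lemma 9:** Since $(K-1)\theta=\pi/2-\theta<\pi/2$, repeated use of Lemma 8 merges the $K-1$ leftmost copies of $\mathcal R_\theta$. We obtain invertible $f,g$ with

$$f\,\mathcal R_{\pi/2-\theta}\,g\,\mathcal R_\theta\,h_0\ \subseteq\ h_K\,\mathcal R_\theta\cdots h_1\,\mathcal R_\theta\,h_0 .$$

Let $F$ be spanned by right singular vectors of $g$ for its $m$ smallest singular values, and let $\sigma$ be the largest of these values. Put $N=h_0^{-1}F$. We claim that

$$\mathcal R_\theta\{gF\}\subseteq g\,\mathcal R_\theta\{F\}.$$

Let $d(V,gF)\le\theta$. Each $v\in V$ can be written as $v=v_1+v_2$, with $v_1\in gF$, $v_2\perp gF$ and $\|v_2\|\le\tan\theta\,\|v_1\|$. By the choice of $F$,

$$g^{-1}v_1\in F,\qquad g^{-1}v_2\perp F,\qquad \|g^{-1}v_1\|\ge\frac{\|v_1\|}\sigma,\qquad\|g^{-1}v_2\|\le\frac{\|v_2\|}\sigma .$$

Hence $d(g^{-1}V,F)\le\theta$, which proves the claim.

All distances in $\mathcal G$ are at most $\pi/2$, so (G1) gives $\mathcal R_{\pi/2-\theta}\mathcal R_\theta\{gF\}=\mathcal G$. Consequently,

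$$f\,\mathcal R_{\pi/2-\theta}\,g\,\mathcal R_\theta\,h_0\{N\}=f\mathcal G=\mathcal G.\qquad\square$$

## Notes

1. Zero variances are allowed, as in the proof of Proposition 4 of Langseth and Nielsen (2005). The lower bounds apply in particular to models with positive variances.
2. With exact orthogonality, the configuration excluded here is a two-dimensional instance of the projector assignments studied by Cui, Mančinska, Nezhadi, and Roberson (2025) in connection with quantum perfect matchings.
3. Inertia bounds for the commutator are known in the normal completion problem (see Wasson & Woerdeman, 2012). Our argument uses the inertia of $\Sigma_2\Sigma_3+\Sigma_3\Sigma_2$ instead, and depends on the weights being nonnegative.
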